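# On the Joint Facets of the Two-Connected Planar Spanning Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge 15$, De Simone and Jünger found $2^{O(n)}$ facets $x(F)\ge 1$ of the two-connected planar spanning subgraph polytope of $K_n$ that follow neither from planarity alone nor from two-connectivity alone. We show that there are $2^{\Theta(n^2)}$ facets of this kind, that the least number of zero coefficients in one of them is $\Theta(n)$, and that recognizing them is $D^p$-complete. With arbitrary coefficients, facets that follow from neither condition alone exist exactly when $n\ge 7$. With coefficients of one sign, the bound $n\ge 15$ is best possible.

**Keywords:** Planarity, two-connectivity, facets, $D^p$-completeness.

## 1 Introduction

We use the standard language of graph theory and of polyhedral theory (for the latter, see [9]). All graphs are simple and undirected. A spanning subgraph of $K_n$ is identified with its edge set and with its incidence vector, and it is called *feasible* if it is planar and two-connected. For a set $F$ of edges, $x(F)$ stands for $\sum_{e\in F}x_e$. An *ear* is a path that joins two distinct vertices of a graph and whose inner vertices, if any, are new. A two-connected graph stays two-connected when an ear is added and when a chord of a cycle is deleted. The class $D^p$ consists of the intersections of a language in NP with a language in coNP [8].

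Motivated by graph drawing, Mutzel [6] proposed to optimize over feasible graphs by branch and cut. The underlying polytope $P(K_n)$, where $n\ge4$, is the convex hull of the feasible graphs. It has full dimension, because every edge is a chord of some Hamiltonian cycle. It is contained in the convex hull $Q_1(K_n)$ of the planar subgraphs [5] and in the convex hull $Q_2(K_n)$ of the two-connected spanning subgraphs [10], and the inequalities used in [6] come from these two polytopes.

Call a facet of $P(K_n)$ *joint* if its inequality is valid for neither $Q_1(K_n)$ nor $Q_2(K_n)$. De Simone and Jünger [2] proved that joint facets exist for every $n\ge15$. They subdivide every edge of $K_5$ or $K_{3,3}$, turn each subdivided edge into a clique, and join all branch vertices. If $F$ is the set of edges still missing, then $x(F)\ge1$ defines a joint facet. We know of no other published joint facets. Each of these graphs is covered by at most ten cliques, so the inequality has $\Omega(n^2)$ zero coefficients. There are at most $2n^610^n$ such inequalities, and $O(n^9)$ up to isomorphism.

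Our aim is to determine how far this result can be improved. In Section 2 we derive an inequality $x(F)\ge1$ from any connected rooted graph with two sets of terminals, and we characterize when it defines a facet (Theorem 1). Section 3 draws three consequences for the joint facets of the form $x(F)\ge1$.

* Their number is $2^{\Theta(n^2)}$, even up to isomorphism (Theorem 2).
* For $n\ge21$, the least number of zero coefficients in one of them lies between $n$ and $5n-52$ (Theorem 3).
* Recognizing them is $D^p$-complete (Theorem 4). So, unless NP = coNP, the two families of [2] cannot be completed to a list of all of them whose members have short certificates.

In Section 4 we show that $P(K_n)=Q_1(K_n)\cap Q_2(K_n)$ if and only if $n\le6$, and that joint facets with coefficients of one sign exist if and only if $n\ge15$ (Theorem 5).

## 2 Facets arising from rooted graphs

A *configuration* consists of a connected graph $\Gamma$, a root $r$ of $\Gamma$, and two disjoint subsets $S_1,S_2$ of $U=V(\Gamma)\setminus\{r\}$, whose elements are the *terminals*. A *split* is a partition of $U$ into possibly empty sets $U_1\supseteq S_1$ and $U_2\supseteq S_2$ such that each $U_i\cup\{r\}$ induces a connected subgraph of $\Gamma$. Finding a split is a rooted version of the two disjoint connected subgraphs problem [3].

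With a configuration we associate a graph $G$. Its vertices are five *white* vertices $1,\dots,5$, the vertices of $U$, and the following *black* vertices: a vertex $b_{kl}$ for each of the nine white pairs $kl\ne12$, and a vertex $b_s$ for each terminal $s$. Its edges are:

* all edges between white vertices, and all edges of $\Gamma-r$;
* $u1$ and $u2$, for every $u\in U$;
* $u3$, $u4$ and $u5$, for every neighbour $u$ of $r$ in $\Gamma$;
* the two edges from each black vertex to the ends of its *base*, where the base of $b_{kl}$ is the edge $kl$, and the base of $b_s$ with $s\in S_i$ is the edge $si$.

Thus $G$ has $n=14+|U|+|S_1|+|S_2|$ vertices. Let $F$ be the set of edges of $K_n$ that are not in $G$. The use of a subdivided $K_5$, and the idea of obtaining feasible graphs by rerouting one of its paths, are taken from [2].

We consider two *operations* on configurations. The first adds a missing edge to $\Gamma$. The second *releases* a terminal $s$: it removes $s$ from $S_1\cup S_2$ and adds to $\Gamma$ a new vertex adjacent only to $s$. The new vertex has no effect on the existence of a split. If we identify it with $b_s$, then both operations keep the vertex set of $G$ and strictly enlarge its edge set. A configuration is *critical* if it has no split, but every single operation produces a configuration that has one.

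We need a supply of planar graphs. The graph $K_5-kl$ is a triangulation, and its faces are the six triangles that contain exactly one of $k$ and $l$. To *attach* a new vertex to an edge is to join it to both ends of that edge. A graph is *built on* $K_5-kl$ if it arises from $K_5-kl$ by successive attachments. Such a graph is planar and two-connected.

In such a graph we assign to every vertex and edge a set $\kappa$ of white vertices. For a vertex or an edge of $K_5-kl$, it is its own vertex set. When $w$ is attached to an edge $g$, the vertex $w$ and its two edges receive the set $\kappa(g)$.

**Lemma 1** *Let $J$ be built on $K_5-kl$, and let $u,v$ be distinct vertices such that $\kappa(u)\cup\kappa(v)$ lies in a face of $K_5-kl$. Then adding an ear from $u$ to $v$ keeps $J$ planar and two-connected.*

**Proof.** Let $\Delta$ be the face. Each of $u,v$ is an end of an edge whose set $\kappa$ lies in $\Delta$. So it suffices to show that any two edges $e,f$ with $\kappa(e)\cup\kappa(f)\subseteq\Delta$ lie on a common face in some embedding of $J$. We use induction on the number of attachments; with none, there is nothing to prove.

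Let the last vertex $w$ be attached to $g=pq$. Replace each of $e,f$ that is incident with $w$ by $g$, and embed $J-w$ with the resulting edges on a common face $\phi$. If neither $e$ nor $f$ is incident with $w$, draw the path $p,w,q$ in a face at $g$ other than $\phi$. Otherwise $g$ lies on $\phi$, and we draw the path inside $\phi$. This divides $\phi$ into the triangle $pwq$ and a face bounded by $wp$, $wq$ and the edges of $\phi$ other than $g$. One of these two faces contains both $e$ and $f$. ∎

The inequality $x(F)\ge1$ is never valid for $Q_1(K_n)$, which contains the origin. Nor is it valid for $Q_2(K_n)$: the graph $G$ has a spanning subgraph that arises from $K_5$ by attachments, so $G$ is two-connected. Hence the facets in the next theorem are joint.

**Theorem 1** *The inequality $x(F)\ge1$ is valid for $P(K_n)$ if and only if the configuration has no split. It defines a facet of $P(K_n)$ if and only if the configuration is critical.*

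**Proof.** *Validity.* We must show that $G$ contains a feasible graph exactly when there is a split.

Let $(U_1,U_2)$ be a split, and let $j\in\{3,4,5\}$. For $i=1,2$, take a spanning tree of $\Gamma[U_i\cup\{r\}]$ and rename its root $j$. Start from $K_5-12$. Working away from the root, attach each $u\in U_i$ to the edge between $i$ and the parent of $u$. Then attach every black vertex to its base. The result is a feasible subgraph of $G$, which we call the *graph of the split with root $j$*.

Conversely, let $H\subseteq G$ be feasible. Black vertices have degree two in $G$, so $H$ contains all their edges. In particular, $H$ contains a subdivision of $K_5-12$ on the white vertices and the nine vertices $b_{kl}$. By planarity, $H$ has no path from $1$ to $2$ whose inner vertices avoid this subdivision.

Let $C$ be a component of $H[U]$ that meets $S_1$. Then $C$ does not meet $S_2$, and $H$ has no edge from $C$ to $2$. Since $1$ is not a cut vertex of $H$, some edge of $H$ leaves the set $C\cup\{b_s:s\in C\cap S_1\}$ for a vertex other than $1$. That vertex is $3$, $4$ or $5$, so $C$ contains a neighbour of $r$. The same holds with $1$ and $2$ exchanged.

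Let $U_i$ be the union of the components of $H[U]$ that meet $S_i$. These two sets are disjoint, and each induces together with $r$ a connected subgraph of $\Gamma$. As $\Gamma$ is connected, they can be extended to a split, one vertex at a time.

*Necessity of criticality.* Call a feasible graph *tight* if it has exactly one edge in $F$. Suppose that $x(F)\ge1$ defines a facet. Then there is no split. Every $f\in F$ belongs to a tight graph, since otherwise the facet would also lie in the hyperplane $x_f=0$. So every proper supergraph of $G$ in $K_n$ contains a feasible graph. By the first part of the proof, every operation creates a split.

*Sufficiency of criticality.* Let the configuration be critical. For each white pair $kl\ne12$, build $J_{kl}$ on $K_5-kl$ by attaching every $u\in U$ to the edge $12$, and then every black vertex except $b_{kl}$ to its base. This is a spanning subgraph of $G-b_{kl}$.

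We first show that every $f\in F$ belongs to a tight graph. There are three cases.

(a) Let $f=b_{kl}z$, so that $z\notin\{k,l\}$. In $J_{kl}$, the set $\kappa(z)$ lies in some face of $K_5-kl$. This face contains $k$ or $l$, say $k$. By Lemma 1, adding the ear $k,b_{kl},z$ gives a tight graph.

(b) Let $f=b_sz$, where $z$ is none of the vertices $b_{kl}$. By symmetry let $s\in S_1$, so that $z\notin\{1,s\}$. Releasing $s$ yields a partition of $U$ that is a split except that $s\in U_2$. Form its graph with root $3$, leaving out $b_s$. Here $\kappa(s)=\{2,3\}$, and $\kappa(z)$ is $\{1,3\}$, $\{2,3\}$ or a single white vertex. If $2\in\kappa(z)$, add the ear $s,b_s,z$. Otherwise add the ear $1,b_s,z$. By Lemma 1 the result is tight.

(c) Let $f$ have no black end. Then $f=uv$ or $f=uj$, with $u,v\in U$ and $j\in\{3,4,5\}$, and the edge $uv$ or $ur$, respectively, is missing from $\Gamma$. Adding it creates a split. The graph of this split, with root $j$ in the second case, is a feasible subgraph of $G+f$. It contains $f$, since $G$ contains no feasible graph.

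Now let $c^Tx=c_0$ be an equation satisfied by all tight graphs. To prove that $c_e=0$ for an edge $e$ of $G$, we exhibit two tight graphs that differ only in $e$. For distinct $k,l\in\{3,4,5\}$, let $H_{kl}$ be the tight graph obtained from $J_{kl}$ by attaching $b_{kl}$ to the edge $1k$.

(i) Let $e$ have two white ends. Choose $k,l\in\{3,4,5\}$ with $kl\ne e$. Then $e$ is a chord of a cycle in $K_5-kl$, so $H_{kl}$ and $H_{kl}-e$ are tight.

(ii) Let $e=uv$ with $u\in U$ and $v\in U\cup\{3,4,5\}$. Choose $k,l\in\{3,4,5\}$, with $k=v$ if $v$ is white. Since $\{1,2,k\}$ is a face of $K_5-kl$, both $H_{kl}$ and $H_{kl}+e$ are tight.

(iii) Let $e=u1$ with $u\in U$; the case $e=u2$ is symmetric. As $\Gamma$ is connected, $G$ has an edge $uv$ as in (ii). In the tight graph $H_{kl}+uv$ found there, $e$ is a chord of the cycle $u,v,1,2$. Deleting $e$ leaves a tight graph.

(iv) Let $e=bp$, where $b$ is black with base $pq$. Put $B=\{p,q\}$ if $p$ and $q$ are both white, and $B=\{1,2\}$ otherwise. Choose a white pair $kl\ne12$ disjoint from $B$. In $J_{kl}$ we have $\kappa(b)=B$, and $B\cup\{k\}$ is a face of $K_5-kl$. So adding the ear $k,b_{kl},b$ gives a tight graph $H$. The graph $H-e$ arises from the two-connected graph $J_{kl}-b$ by adding the ear $k,b_{kl},b,q$, so it is tight too.

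Hence $c$ vanishes on $G$. A tight graph containing $f\in F$ now shows that $c_f=c_0$. Thus $c^Tx=c_0$ is a multiple of $x(F)=1$, and the inequality defines a facet. ∎

## 3 Facets arising from matrices, paths and formulas

We apply Theorem 1 to three families of configurations. The first stores an arbitrary $0/1$ matrix together with its complement, as in the fooling set argument for set disjointness in communication complexity [4].

**Theorem 2** *For $n\ge30$, the polytope $P(K_n)$ has at least $2^{mh}$ joint facets of the form $x(F)\ge1$, where $m=\lfloor (n-20)/10\rfloor$ and $h=\lfloor (n-20)/6\rfloor$. Hence the number of such facets, counted either in all or up to isomorphism, lies between $2^{n^2/60-O(n\log n)}$ and $2^{n^2/2}$.*

**Proof.** For an $m\times h$ matrix $R$ with entries $0$ and $1$, let $\Gamma_R$ consist of:

* a cycle $r,y_0,v_1,y_1,\dots,v_h,y_h,r$;
* a vertex $t$ adjacent to $r$ and to all $v_j$;
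* vertices $a_1,\dots,a_m$ adjacent to $r$, and a vertex $z$ adjacent to all $a_i$;
* for each $i\le m$, two vertices $p_i,q_i$ adjacent to $a_i$;
* for each $i$ and $j$, the edge $p_iv_j$ if $R_{ij}=1$, and the edge $q_iv_j$ if $R_{ij}=0$.

Let $S_1$ consist of $t$ and all $p_i,q_i$, and let $S_2$ consist of $z$ and all $y_j$. The associated graph has $3h+5m+20\le n$ vertices. Add nonterminal vertices adjacent only to $r$ until it has exactly $n$, and call it $G_R$.

Suppose that $(U_1,U_2)$ is a split. Since $z\in U_2$, some $a_i$ is in $U_2$. Then each of $p_i,q_i$ has a neighbour in $U_1$ among $v_1,\dots,v_h$. These neighbours are distinct, so $U_1$ contains $v_j$ and $v_{j'}$ for some $j<j'$. But $\{v_j,v_{j'}\}\cup S_1$ separates $y_j$ from $r$, a contradiction. So there is no split.

Apply operations that create no split for as long as this is possible. The process stops, because each operation enlarges the associated graph. It ends in a critical configuration with graph $G_R^*\supseteq G_R$. By Theorem 1, the complement $F$ of $G_R^*$ gives a joint facet $x(F)\ge1$.

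Now let $R$ and $R'$ differ in the entry $(i,j)$. The graph $\Gamma_R\cup\Gamma_{R'}$ contains both $p_iv_j$ and $q_iv_j$, so it has the split
$$U_1=S_1\cup\{v_j\}\cup\{a_{i'}:i'\ne i\},\qquad U_2=U\setminus U_1.$$
Its associated graph $G_R\cup G_{R'}$ therefore contains a feasible graph. Since $G_R^*$ contains none, $G_R^*\ne G_{R'}^*$. So the $2^{mh}$ facets are distinct.

Finally, an isomorphism class contains at most $n!$ facets, and there are only $2^{\binom n2}$ sets $F$. ∎

The second family is an instance of the familiar planar obstruction to two disjoint paths. It gives facets whose support is almost all of $K_n$.

**Theorem 3** *For $n\ge21$, the polytope $P(K_n)$ has a joint facet $x(F)\ge1$ with exactly $5n-52$ zero coefficients. Every joint facet of the form $x(F)\ge1$ has at least $n$ zero coefficients.*

**Proof.** If $x(F)\ge1$ is not valid for $Q_2(K_n)$, then $K_n-F$ is two-connected and so has at least $n$ edges.

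For the construction, let $m=n-19\ge2$. Let $\Gamma$ consist of a path $v_1,\dots,v_m,v_{m+1}=r$, two vertices $p,q$ adjacent to $v_1,\dots,v_m$, and the edge $qr$. Put $S_1=\{v_1\}$ and $S_2=\{p,q\}$. In a split, $U_1$ would have to contain all of $v_1,\dots,v_m$, and this cuts $p$ off from $r$. So there is no split.

The table lists all operations and a split for each. The set $U_1$ is the complement of $U_2$, and a new pendant vertex goes with its neighbour.

| Operation | $U_2$ |
|---|---|
| add $v_iv_j$, where $i+2\le j\le m+1$ | $\{p,q,v_{i+1},\dots,v_{j-1}\}$ |
| add $pq$ or $pr$ | $\{p,q\}$ |
| release $v_1$ | $U$ |
| release $p$ | $\{q\}$ |
| release $q$ | $\{p,v_m\}$ |

Thus the configuration is critical, and Theorem 1 applies. The graph $G$ has $14+(m+2)+3=n$ vertices and
$$10+(3m-1)+2(m+2)+6+24=5n-52$$
edges. ∎

The third family comes from logic. A formula in conjunctive normal form is *minimally unsatisfiable* if it is unsatisfiable and becomes satisfiable when any one clause is deleted. Papadimitriou and Wolfe [7] proved that recognizing such formulas is $D^p$-complete, and they deduced the same for the facets of the travelling salesman polytope. Our reduction also uses the substitution of an exclusive or for each variable, a standard device in proof complexity.

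**Theorem 4** *Given $K_n$ and a set $F$ of its edges, it is $D^p$-complete to decide whether $x(F)\ge1$ defines a facet of $P(K_n)$. The same holds for deciding whether it defines a joint facet.*

**Proof.** Validity is a coNP property, and the existence of $\binom n2$ affinely independent tight graphs is an NP property. A facet $x(F)\ge1$ is joint exactly when $K_n-F$ is two-connected. So both problems are in $D^p$.

For hardness, let $\Phi$ be a formula with at least one clause. We may assume that no clause is empty or contains a variable twice. Replacing a clause $A\vee B$ by $A\vee\zeta$ and $\bar\zeta\vee B$, with a new variable $\zeta$, does not change whether $\Phi$ is minimally unsatisfiable. So we may also assume that every clause has at most three literals.

For each variable $\xi$ occurring in $\Phi$, take two new variables $\xi',\xi''$. A *lift* of an assignment for $\Phi$ is an assignment of the new variables with $\xi=\xi'\oplus\xi''$ for all $\xi$. A clause $C$ with $d$ variables is false under one assignment of these variables, and this assignment has $2^d$ lifts. For each of these lifts, write down the clause with $2d$ literals that is false exactly under it.

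Let $\Psi$ be the formula formed by all these clauses. If an assignment falsifies $C$, each of its lifts falsifies exactly one of the clauses derived from $C$. Otherwise its lifts falsify none of them.

Let $X$ be the set of literals of the new variables. Let $S_1$ be the set of clauses of $\Psi$, and let $S_2$ be the set of pairs of complementary literals. Define $\Gamma$ on $\{r\}\cup X\cup S_1\cup S_2$ by making $X\cup\{r\}$ a clique, joining each terminal to the literals it contains, and adding all edges between $S_1$ and $S_2$. This takes polynomial time. By Theorem 1, it suffices to show that this configuration is critical if and only if $\Phi$ is minimally unsatisfiable.

In a partition of $U$ with $S_i\subseteq U_i$, call $s\in S_i$ *served* if one of its literals is in $U_i$. The partition is a split exactly when all terminals are served. This means that $X\cap U_1$ meets every clause of $\Psi$ and contains no complementary pair. So a split exists if and only if $\Psi$, and hence $\Phi$, is satisfiable.

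Suppose that the configuration is critical. Then $\Phi$ is unsatisfiable. Let $C$ be a clause of $\Phi$, and let $s\in S_1$ be derived from $C$. In a split of $\Gamma+sr$, all terminals other than $s$ are served. So $\Psi-s$ is satisfiable, and therefore $\Phi-C$ is satisfiable.

Conversely, suppose that $\Phi$ is minimally unsatisfiable. Then there is no split. Let $s\in S_i$, and let $\lambda$ be any literal in the nonempty set $X\setminus s$. We construct a partition with $\lambda\in U_i$ that serves all terminals other than $s$.

If $i=1$, let $s$ be derived from $C$. Take an assignment that falsifies only $C$, and a lift that falsifies $s$. If the variable of $\lambda$ occurs in $s$, then $\lambda$ is true. Otherwise we can choose the lift so that $\lambda$ is true. Put the true literals in $U_1$ and the false ones in $U_2$.

If $i=2$, let $s$ be the pair of literals of $\xi'$ or of $\xi''$, and let $C$ be a clause in which $\xi$ occurs. Take an assignment that falsifies only $C$, and a lift in which $\lambda$ is false. Put the true literals and both literals of $s$ in $U_1$, and all other literals in $U_2$. Every clause derived from $C$ contains a literal of $s$, so this partition is as required.

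Such a partition is a split once we add the edge $s\lambda$, the edge $sr$, or an edge from $s$ to another vertex of $S_i$. Every edge missing from $\Gamma$ has one of these forms. The partition also gives a split when $s$ is released and placed in a class that contains one of its literals. So the configuration is critical. ∎

## 4 Facets arising in small complete graphs

It remains to see how far the bound $n\ge15$ of [2] can be lowered. We say that an inequality $w^Tx\le\beta$ *has one sign* if $w\ge0$ or $w\le0$. For the case $n\le6$ we need two facts about small graphs.

**Lemma 2** *Let $M$ be a nonplanar two-connected graph with at most six vertices, and suppose that $M-e$ is not two-connected. Then $M$ has six vertices, and $e$ is incident with a vertex $v$ of degree two. If $i,j$ are the neighbours of $v$, then $M-v$ contains $K_5-ij$.*

**Proof.** The graph $M$ is not three-connected, so it has no spanning $K_5$ or $K_{3,3}$. By Kuratowski's theorem, $M$ has six vertices and contains $K_5$, or $K_5$ with one edge subdivided once. So for some vertex $v$ the graph $M-v$ lacks at most one edge of $K_5$, and is three-connected. Then $M-v-e$ is two-connected, so $v$ has degree at most one in $M-e$. Hence $v$ has exactly two neighbours $i,j$ in $M$, and $e$ is incident with $v$. Since $M$ is nonplanar, so is $M-v+ij$, which is therefore $K_5$. ∎

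**Lemma 3** *Let $A$ be a planar spanning subgraph of $K_6$ in which $u$ has degree at most one. Among any three edges of $K_6$ at $u$, there is an edge $e\notin A$ such that $A+e$ is planar.*

**Proof.** This is clear if $u$ is isolated. Otherwise let $i$ be its neighbour. The graph $A+uj$ is nonplanar only if $A-u=K_5-ij$, and this holds for at most one $j$. At most one further edge of the three belongs to $A$. ∎

The proof of (a) below starts from the fact that the $0/1$ points violating a linear inequality form a connected set in the graph of the cube. Angulo, Ahmed, Dey and Kaibel use connectedness in this way in [1, Proposition 7]. For $n=6$ a further argument is needed, because a nonplanar graph can be adjacent in the cube to a graph that is not two-connected.

**Theorem 5**

(a) *For $4\le n\le6$ we have $P(K_n)=Q_1(K_n)\cap Q_2(K_n)$, so $P(K_n)$ has no joint facet.*

(b) *For every $n\ge7$, $P(K_n)$ is properly contained in $Q_1(K_n)\cap Q_2(K_n)$ and has a joint facet with both positive and negative coefficients.*

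(c) *$P(K_n)$ has a joint facet whose inequality has one sign if and only if $n\ge15$.*

**Proof.** (a) Let $w^Tx\le\beta$ be valid for $P(K_n)$. We show that it is valid for $Q_1(K_n)\cap Q_2(K_n)$. Let $\mathcal V$ be the set of spanning subgraphs of $K_n$ that violate it. No member of $\mathcal V$ is feasible. If no member is two-connected, the inequality is valid for $Q_2(K_n)$. If all members are two-connected, then none is planar, and it is valid for $Q_1(K_n)$. So assume that both kinds occur.

Every member of $\mathcal V$ can be turned into $\{e:w_e>0\}$ by adding and deleting single edges without decreasing its weight. Hence any two members are linked by such steps inside $\mathcal V$. It follows that $\mathcal V$ contains a two-connected graph $M$ such that $M-e$ is not two-connected for some $e$.

The graph $M$ is nonplanar, so Lemma 2 applies. Thus $n=6$, and $M$ has a vertex $v$ of degree two with neighbours $i,j$, such that $M-v$ contains $L=K_5-ij$. For every $g\in L$ the graph $M-g$ is feasible. So $w_g>0$ for all $g\in L$.

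We claim that $v$ has degree at most one in every planar member $A$ of $\mathcal V$. Suppose not. Add edges of $L$ to $A$ for as long as planarity can be kept, and call the result $A'$. This is a planar member of $\mathcal V$, so it is not two-connected. Every vertex other than $v$ meets at least three edges of $L$, so by Lemma 3 the graph $A'$ has minimum degree at least two.

Now add the remaining edges of $L$ one at a time. All graphs in this sequence are in $\mathcal V$, and the last is two-connected. The first two-connected one is nonplanar, and its predecessor has minimum degree at least two. This contradicts Lemma 2 and proves the claim.

Let $x$ be a vertex of $Q_1(K_6)\cap Q_2(K_6)$. It is rational, so it is the average of planar graphs $A_1,\dots,A_N$, with repetitions allowed. Since $x\in Q_2(K_6)$, the average degree of $v$ in these graphs is at least two. If $v$ has degree at most one in some $A_s$, then it has degree at least three in some $A_t$. By Lemma 3 we can move an edge at $v$ from $A_t$ to $A_s$ and keep both graphs planar. This preserves the average and decreases $\sum_s\max\{0,2-\deg_{A_s}(v)\}$.

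So we may assume that $v$ has degree at least two in every $A_s$. By the claim, no $A_s$ is in $\mathcal V$, and hence $w^Tx\le\beta$.

(b) Let $D$ consist of a wheel with hub $o$ and rim $u_1,\dots,u_{n-2}$, together with a vertex $v$ adjacent only to $u_1$. Put
$$e=u_2u_5,\qquad f=vu_3,\qquad g=vu_4.$$
Let $x^*$ be $1$ on $D$, $\tfrac12$ on $e,f,g$, and $0$ elsewhere. It is the midpoint of the planar graphs $D+e$ and $D+f+g$. It is also the midpoint of the two-connected graphs $D+e+f$ and $D+g$. So $x^*\in Q_1(K_n)\cap Q_2(K_n)$.

Suppose that $x^*$ is a convex combination of feasible graphs. All of them lie between $D$ and $D+e+f+g$, and one of them contains $e$. That graph also contains $f$ or $g$, because $v$ needs two edges. So it contains a subdivision of $K_5$ whose branch vertices are $o,u_1,u_2,u_5$ and one of $u_3,u_4$, a contradiction. Hence $x^*$ violates some facet-defining inequality $w^Tx\le\beta$ of $P(K_n)$, and this facet is joint.

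Every planar graph extends to a triangulation, which is feasible. Therefore a valid inequality with $w\ge0$ is valid for $Q_1(K_n)$, and $x^*$ satisfies it. Moreover, $x^*$ is componentwise at least the midpoint of the feasible graphs $D+f$ and $D+g$, so it satisfies every valid inequality with $w\le0$. Thus the violated inequality has coefficients of both signs.

(c) For $n\ge15$, such facets are given by [2, Theorem 1]. Let $n\le14$, and let $w^Tx\le\beta$ be valid for $P(K_n)$. If $w\ge0$, we have just seen that it is valid for $Q_1(K_n)$.

Let $w\le0$, let $H$ be a two-connected spanning subgraph of $K_n$, and let $H'$ be an edge-minimal two-connected spanning subgraph of $H$. No cycle of $H'$ has a chord. In a subdivision of $K_5$ or $K_{3,3}$, every edge that is not subdivided is a chord of a cycle. So such a subdivision in $H'$ would have at least $5+10$ or $6+9$ vertices, respectively. Hence $H'$ is planar, and $w(H)\le w(H')\le\beta$. The inequality is therefore valid for $Q_2(K_n)$. ∎

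The thresholds $7$ and $15$ in Theorem 5 are exact. Theorems 2 and 3 determine orders of magnitude only, and we leave the best constants in them open.
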